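# Minimax Exponents of Order 1/B for a Federated Latent Confounder Model with B Random Fourier Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the minimax lower bound for the latent confounder model of CausalRFF (Vo et al., 2022) can be raised. That bound decays like $1/n$ with $n$ records per source. We take the same model, with $B$ frequencies, bounded parameters and Gaussian noise of known variance. For all frequencies and transfer coefficients, the proxy parameters cannot be estimated uniformly faster than $n^{-1/(4B)}$, even up to the reflection $Z\mapsto-Z$ of the confounder. For almost all frequencies, the rate $n^{-c/B}$ is attained up to this reflection, with an absolute constant $c>0$ and in any latent dimension. The minimax exponent therefore has order $1/B$. The main step shows that, for almost all frequencies, the first $O(B)$ moments determine *every* random feature function of a Gaussian vector up to reflection. For the average treatment effect, the minimax risk lies between the orders $n^{-1/(4B)}$ and $n^{-1/(8B)}$. This holds for almost all frequencies when the transfer matrix is invertible and the treatment parameters are known and lie outside a null set.

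## 1 Introduction

Causal analyses with a hidden confounder often fit a generative model and read the effects from it. Such a fit raises practical questions: *How many records does it need? Does a richer feature map make it harder? Can data from other sites make up the difference?*

Vo et al. (2022) introduced CausalRFF, in which every structural function is linear in random Fourier features of a Gaussian confounder. Transfer coefficients link the data sources. Their Lemma 1 bounds the minimax parameter error from below by

$$
\frac{\sqrt{m(d_x+3)}\,\log(2\sqrt m)}{64\sqrt B\,\sum_s n_s\kappa_s^2},\qquad \kappa_s=1+\sum_{v\ne s}\lambda^{s,v}. \tag{1}
$$

Here $m$ is the number of sources, $n_s$ are their sample sizes, $d_x$ is the number of proxies, $B$ is the number of frequencies, and $\lambda^{s,v}$ are the transfer coefficients. They give no upper bound and list identifiability as future work. Since the model is finite dimensional, one might expect the true rate to be $n^{-1/2}$. We show that the number of frequencies enters the exponent.

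Our results are the following.

- We prove an explicit lower bound of order $n^{-1/(4B)}$ for the proxy parameters, up to reflection. It holds for all frequencies and transfer coefficients (Theorem 1).
- For almost all frequencies, we prove an upper bound of order $n^{-c/B}$ for the same loss, so the exponent is correct up to an absolute factor. We do not assume that the decoder is injective or that its coefficients are generic (Theorem 2).
- For the average treatment effect, we determine the exponent within a factor of two. This assumes generic frequencies, an invertible transfer matrix and known generic treatment parameters. The lower bound remains valid when the treatment parameters are unknown (Theorem 3).

## 2 Related Work

**On latent confounder models:** Louizos et al. (2017) showed that causal effects are identified once the joint law of the latent and observed variables is recovered. Rissanen and Marttinen (2021) gave examples where variational autoencoders fail to recover the effects. Khemakhem et al. (2020) identify injective decoders with the help of auxiliary variables. We know of no published improvement of (1).

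**On moment methods:** Mixtures with $k$ components have minimax rate $n^{-1/(4k-2)}$ (Heinrich and Kahn, 2018; Wu and Yang, 2020). Our passage between moments and risks follows Wu and Yang. Their moment comparison uses the finite support of the mixing law, which is not available here. Belkin and Sinha (2010) use Hilbert's basis theorem to show that finitely many moments determine the distribution in a polynomial family. This does not bound their number or identify the parameter. Bandeira et al. (2023) and Balanov et al. (2026) relate the sample complexity at high noise to the order of the identifying moments, mainly for generic signals. We bound this order for random feature decoders, uniformly over all parameters.

**On transformations of Gaussian vectors:** The closest work is Chen et al. (2022). They learn smoothed quadratic and low rank polynomial transformations with many outputs, and prove an exponential lower bound for worst-case quadratics. They also recall Grünbaum's example of two cubics with the same law that are not orthogonally equivalent. Assaad (2026) recovers a polynomial up to orthogonal equivalence from its joint moments at correlated Gaussian inputs. Theorem 2 needs only the ordinary moments of one output. Our dimension count for Theorem 3 follows the principle that $2p+1$ generic measurements identify $p$ parameters (Sontag, 2002; Wieck-Sosa and Shalizi, 2026). Moments are not freely chosen measurements, so we have to prove the required genericity.

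## 3 The Model

This section recalls the model, defines the risks and states our assumption on the frequencies.

### 3.1 The Structural Equations

Given $\omega_1,\dots,\omega_B\in\mathbb R^{d_z}$, the feature map is

$$
\phi(z)=B^{-1/2}\big[\cos(\omega_1^\top z),\dots,\cos(\omega_B^\top z),\sin(\omega_1^\top z),\dots,\sin(\omega_B^\top z)\big]^\top ,
$$

so $\|\phi(z)\|=1$. Source $s$ has parameter blocks $\theta_x^s\in\mathbb R^{2B\times d_x}$ and $\theta_w^s,\theta_{y0}^s,\theta_{y1}^s\in\mathbb R^{2B}$. The transfer matrix $\Lambda=(\lambda^{s,v})$ has entries in $[0,1]$ and unit diagonal. The *effective parameters* are $\vartheta_c^s=\sum_v\lambda^{s,v}\theta_c^v$, and $f_c^s=(\vartheta_c^s)^\top\phi$.

Source $s$ observes $n_s\ge1$ independent records $(X,W,Y)$, where

$$
Z\sim\mathsf N(0,I),\quad X=f_x^s(Z)+\sigma_x\epsilon_x,\quad W\mid Z\sim\mathsf{Bern}\big(\varphi(f_w^s(Z))\big),\quad Y=f_{yW}^s(Z)+\sigma_y\epsilon_y .
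$$

Here $\varphi$ is the logistic function and the noises are independent standard Gaussians. This is the model used to prove (1), with the latent scale absorbed into the frequencies. The average treatment effect (ATE) is $\tau^s=E[f_{y1}^s(Z)-f_{y0}^s(Z)]$.

### 3.2 Problem Description

**Parameter set.** Each block $\theta_c^s$ has Euclidean or Frobenius norm at most $R$. The frequencies, $\Lambda$ and $\sigma_x,\sigma_y>0$ are known.

**Risks of interest.** Let $\vartheta^-$ be $\vartheta$ with its sine rows negated, which corresponds to $z\mapsto-z$. Reflecting all blocks leaves the law of the data unchanged, so the plain Euclidean risk does not tend to zero. We remove this trivial obstruction by setting

$$
\operatorname{dist}(\vartheta,\vartheta')=\min\{\|\vartheta-\vartheta'\|,\|\vartheta^--\vartheta'\|\},\qquad
\mathfrak R=\inf_{\hat\vartheta}\sup_\theta E\Big[\sum_s\operatorname{dist}(\hat\vartheta^s,\vartheta_x^s)^2\Big]^{1/2}.
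$$

The square root is taken inside the expectation. For fixed and known $\theta_w=(\theta_w^v)_v$, let

$$
\mathfrak A_s(\theta_w)=\inf_{\hat\tau}\sup_{\theta_x,\theta_{y0},\theta_{y1}}E|\hat\tau-\tau^s| .
$$

Estimators may use the pooled data, so our lower bounds apply to every federated protocol.

### 3.3 The Assumption on the Frequencies

**(G)** The numbers $g_{ab}=\exp(-\omega_a^\top\omega_b/2)$, $1\le a\le b\le B$, are algebraically independent over $\mathbb Q$.

Assumption (G) holds almost surely when the frequencies are drawn independently from a spectral density, even if $d_z=1$ (Appendix B). Unless stated otherwise, the constants $c,C>0$ may depend on all fixed features of the model, but not on the sample sizes.

## 4 Minimax Rates

### 4.1 Learning the Proxy Parameters

**Theorem 1 (Lower bound).** *For all frequencies and every $\Lambda$,*

$$
\mathfrak R\ \ge\ \frac{(\sum_s\kappa_s^2)^{1/2}}{24}\,\min\Big\{R,\ \sigma_x\sqrt B\Big(\sum_sn_s\kappa_s^{4B}\Big)^{-1/(4B)}\Big\}.
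$$

*For estimating the original blocks $\theta_x^s$ up to reflection, the same bound holds with $\sqrt m$ in place of $(\sum_s\kappa_s^2)^{1/2}$.*

The bound stays at a constant level until $\sum_sn_s\kappa_s^{4B}$ exceeds $(B\sigma_x^2/R^2)^{2B}$. It holds even if all sources are known to have the same blocks. The proof is in Appendix A.

**Theorem 2 (Identification and upper bound).** *Assume (G), and let $K=4\cdot10^5B$.*

*(i) For every bounded set in $\mathbb R^{2B\times d_x}$ there is a constant $C$ such that all $\vartheta,\vartheta'$ in the set satisfy*

$$
\operatorname{dist}(\vartheta,\vartheta')^K\le C\max_{|\alpha|\le K}\Big|E\big[(\vartheta^\top\phi(Z))^\alpha\big]-E\big[(\vartheta'^\top\phi(Z))^\alpha\big]\Big| ,
$$

*where $\alpha$ ranges over multi-indices.*

*(ii) We have $\mathfrak R\le C(\min_sn_s)^{-1/(2K)}$. This is attained without communication between sources.*

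With $n$ records per source, the two theorems give $\mathfrak R=n^{-\Theta(1/B)}$ as $n\to\infty$. Part (i) applies to a single scalar proxy and a confounder of any dimension. Its number of moments has the optimal order, since Appendix A shows that the first $2B-1$ moments never suffice.

The proof in Appendix C uses the fact that equality of moments is an algebraic condition. Under (G), we may measure the $g_{ab}$ by a non-Archimedean absolute value in which they are larger than one. Each moment is then governed by a few extreme terms, and these terms change only $O(B)$ times as the order grows. The main difficulty is that two extreme terms can cancel at many consecutive orders. We show that this forces an approximate mirror symmetry, and we then factor that symmetry out exactly.

### 4.2 Estimating Causal Effects

**Theorem 3 (Average treatment effect).** *Assume (G), let $\Lambda$ be invertible, and fix a source $s$. For almost every $\theta_w$ there are $c,C>0$ such that*

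$$
c\,n_s^{-1/(4B)}\ \le\ \mathfrak A_s(\theta_w)\ \le\ C\,n_s^{-1/(8B)} .
$$

The lower bound does not involve the other sample sizes. It also applies when $\theta_w$ is unknown, since this only enlarges the model. Its proof uses uninformative proxies. The next result shows that generic proxies still leave an exponent that grows with $B$ at high noise.

**Proposition 4 (Generic proxies).** *Assume (G) and consider one source. Let $L\ge1$ be an integer with $\binom{d_x+L}{d_x+1}<2(B-d_x-1)$. At almost every parameter, there is an arbitrarily small change of $\vartheta_{y1}$ that changes the ATE, while the KL divergence between the two laws of one record is $O(\sigma^{-2L-2})$ as $\sigma_x=\sigma_y=\sigma\to\infty$.*

Distinguishing the two effects thus takes at least order $\sigma^{2L+2}$ records. For fixed $d_x$, one can take $L$ of order $B^{1/(d_x+1)}$. Both results are proved in Appendix D.

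## 5 Conclusion

For bounded parameters and Gaussian noise, the bound (1) can be raised to $n^{-1/(4B)}$, even after reflection is disregarded. For the proxy parameters and almost all frequencies, the order $1/B$ of this exponent is optimal.

We have not determined the exact exponent, and we have not optimized the constant in $K$. Our estimators are not claimed to be computationally efficient. The upper bound for the ATE needs known treatment parameters, and we do not know whether its exponent keeps the order $1/B$ without them.

# Appendix

## A Proof of Theorem 1

We begin with a standard smoothing bound, in the style of Wu and Yang (2020).

**Lemma 5.** *Let $V,V'$ be random vectors of norm at most $M$ whose moments of order less than $L$ agree, where $L\ge2$. Suppose that $\delta=(6M/(\sigma\sqrt L))^{2L}\le1$. After adding independent $\mathsf N(0,\sigma^2I)$ noise, their KL divergence is at most $\delta$.*

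*Proof.* Take $\sigma=1$ and subtract the common mean. The vectors now have norm at most $2M$ and mean squared norm at most $M^2$. Let $p,p'$ be the noisy densities and $\gamma$ the standard Gaussian density. Jensen's inequality gives $p'\ge e^{-M^2/2}\gamma$. Hence

$$
\mathrm{KL}\le e^{M^2/2}\int\frac{(p-p')^2}{\gamma}
=e^{M^2/2}\sum_{k\ge L}\frac{\|EV^{\otimes k}-EV'^{\otimes k}\|^2}{k!}
\le4e^{9M^2/2}\frac{(4M^2)^L}{L!}.
$$

Put $y=M^2/L\le1/36$. Since $L!\ge(L/e)^L$, the right side is at most $(8e^{9/8}y)^L\le(36y)^L=\delta$. ∎

*Proof of Theorem 1.* Fix a unit vector $a_0\in\mathbb R^{2B}$ supported on the sine coordinates. Map each $v\in S^{2B-1}$ to the first $2B-1$ moments of $(a_0+v)^\top\phi(Z)$. By the Borsuk–Ulam theorem, there is a $v$ such that $a=a_0+v$ and $a'=a_0-v$ give the same moments. We have $\|a-a'\|=2$, and the sine part of $a^--a'$ is $-2a_0$. Thus $\operatorname{dist}(a,a')\ge2$.

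Let $N=\sum_sn_s\kappa_s^{4B}$ and $\varepsilon=\frac1{12}\min\{R,\sigma_x\sqrt B\,N^{-1/(4B)}\}$. Under the two hypotheses, the first column of every $\theta_x^s$ is $\varepsilon a$ or $\varepsilon a'$, respectively. All other parameters are zero.

Lemma 5 with $M=2\varepsilon\kappa_s$ and $L=2B$ bounds the KL divergence of the full data by $2^{-2B}\le1/4$. By Pinsker's inequality the total variation distance is below $1/2$. Le Cam's two-point bound then shows that the risk is at least a quarter of the separation. The separation is at least $2\varepsilon(\sum_s\kappa_s^2)^{1/2}$ for the effective parameters and $2\varepsilon\sqrt m$ for the original ones. ∎

## B Algebraic Preliminaries

**Assumption (G) holds almost everywhere.** A nonzero rational polynomial in the $g_{ab}$ is a linear combination of functions $e^{-Q(\omega)}$ with distinct quadratic forms $Q$. Choose $\omega$ at which these forms take distinct values. Along the ray through $\omega$ the exponentials are linearly independent. The combination is therefore a nonzero analytic function, and its zero set is null. There are only countably many such polynomials.

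**Monomials.** Fix $u_1,\dots,u_B\in(1,1+1/K)$ that are linearly independent over $\mathbb Q$. Let $U=\{\pm u_1,\dots,\pm u_B\}$ and $\Gamma=\sum_b\mathbb Zu_b$. For $\nu=\sum_bk_bu_b\in\Gamma$, the formal monomial $\chi^\nu$ represents $\exp(i\sum_bk_b\omega_b^\top Z)$.

A *polynomial* is a finite sum $H=\sum_\nu H[\nu]\chi^\nu$ with complex coefficients. Let $\mathcal F$ be the span of the $\chi^\nu$ with $\nu\in U$. The map $\vartheta\mapsto\vartheta^\top\phi$ identifies $\mathbb C^{2B}$ with $\mathcal F$. Reflection becomes the map $H\mapsto H^-$ that sends $\chi^\nu$ to $\chi^{-\nu}$.

Expectation is the linear functional $\mathcal L$ given by

$$
\mathcal L\chi^\nu=q(\nu)=\prod_{a,b=1}^Bg_{ab}^{k_ak_b},\qquad g_{ba}=g_{ab}.
$$

The function $r(\nu,\xi)=q(\nu+\xi)/(q(\nu)q(\xi))$ is multiplicative in each argument. We write $h_k$ for the complete homogeneous symmetric polynomial of degree $k$, so that $F^k-G^k=(F-G)h_{k-1}(F,G)$.

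**A second absolute value.** Assume (G). Give $g_{ab}$ the size $e^{u_au_b/2}$, and give a rational polynomial in the $g_{ab}$ the largest size of its monomials. This defines a non-Archimedean absolute value on the field $\mathbb Q(g)$. It extends to an absolute value $|\cdot|_*$ on $\mathbb C$: use the Gauss norm on a transcendence basis, then extend to the algebraic closure (Lang, 2002, Chapter XII).

Below, *size* refers to $|\cdot|_*$. Nonzero rationals have size one, so the residue field has characteristic zero. Moreover,

$$
|q(\nu)|_*=e^{\nu^2/2},\qquad|r(\nu,\xi)|_*=e^{\nu\xi}.
$$

## C Proof of Theorem 2

### C.1 Envelopes and mirrors

For $t\in\mathbb R$, set $\|H\|_t=\max_\nu|H[\nu]|_*e^{\nu t}$. This norm is ultrametric and multiplicative. We write $o(V)$ for a number or polynomial whose size or norm is *strictly less* than $V$. We write $H\approx H'$ at $t$ if $\|H-H'\|_t<\|H'\|_t$.

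An *envelope* is a maximum of finitely many pieces $ae^{\nu t}$ with $a>0$. We call $\nu$ the *slope* of the piece. A *corner* is a point where two pieces of different slopes attain the maximum. An envelope with $N$ pieces has at most $N-1$ corners. The corners of a polynomial $H$ are those of $t\mapsto\|H\|_t$.

For a nonzero envelope $M$, let $V=\max_tM(t)e^{-t^2/2}$, and call the maximizers *peaks*. Every piece that is active at a peak $t$ has slope $t$, because $\nu t-t^2/2$ is maximal only at $t=\nu$. If $\|H\|_t\le M(t)$ for all $t$, then $|H[\nu]q(\nu)|_*\le M(\nu)e^{-\nu^2/2}$. Consequently,

$$
\mathcal LH=\sum_{\text{peaks }\nu}H[\nu]\,q(\nu)+o(V). \tag{2}
$$

The next lemma uses the sampling argument of Clarkson and Shor (1989).

**Lemma 6.** *Color the terms of $H\in\mathcal F$ arbitrarily. At most $32B$ points are corners of some polynomial obtained from $H$ by deleting at most two color classes.*

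*Proof.* Keep each class independently with probability $1/2$. For each such point, fix the deleted classes and two terms that create the corner. With probability at least $1/16$, these classes are dropped and both terms are kept. The point is then a corner of the random polynomial, which has at most $2B$ corners. ∎

For $\mu\in\Gamma$, the *mirror* $H\mapsto\tilde H$ is the ring involution $\chi^\nu\mapsto r(\nu,\mu)\chi^{-\nu}$. Put $T=\chi^\mu/q(\mu)$. The linear map $H\mapsto T\tilde H$ exchanges $\chi^\nu/q(\nu)$ and $\chi^{\mu-\nu}/q(\mu-\nu)$. Thus

$$
\mathcal L(T\tilde H)=\mathcal LH,\qquad\|\tilde H\|_t=\|H\|_{\mu-t},\qquad\|T\tilde H\|_t\,e^{-t^2/2}=\|H\|_{\mu-t}\,e^{-(\mu-t)^2/2}. \tag{3}
$$

For $\mu=0$, the mirror is the reflection.

### C.2 The non-Archimedean moment inequality

**Lemma 7.** *Assume (G). For $F,G\in\mathcal F$, let $\Delta_k=\mathcal L(F^k-G^k)$ and $\delta=\min\{\|F-G\|_0,\|F-G^-\|_0\}$. Then $|\Delta_k|_*\ge(e^{-3}\delta)^k$ for some $1\le k\le K$.*

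*Proof.* Suppose instead that

$$
|\Delta_k|_*<(e^{-3}\delta)^k\quad\text{for all }1\le k\le K. \tag{4}
$$

In particular $\delta>0$. Reflecting $F$ or $G$ changes neither $\Delta_k$ nor $\delta$. Put

$$
D=F-G,\qquad\rho(t)=\max\{\|F\|_t,\|G\|_t\},\qquad\rho_\mu(t)=\max\{\rho(t),\rho(\mu-t)\}.
$$

The argument has five parts.

**(I) An interval without corners.** Mark the following points.

(a) The corners of $\rho$, of $\rho_0$ and of $D+D^-$. There are at most $6B$.

(b) The corners of $D$ with at most two terms deleted. There are at most $32B$ by Lemma 6.

(c) For each pair $(P,P')$ among $(F+G,F+G)$, $(F,G)$ and $(G,G)$, the points obtained as follows. Color $\nu\in U$ by the unique real $\mu$ with $|P'[-\nu]|_*e^{-\nu\mu}=|P[\nu]|_*$, or by $\infty$ if either coefficient vanishes. Give this color to the term $\chi^\nu$ of $P$ and the term $\chi^{-\nu}$ of $P'$. Mark the corners of $P$ and of $P'$ with at most one color deleted. For each color $\mu\in\Gamma$, form $\tilde P'-P$ with the mirror for $\mu$, keep only the exponents of color $\mu$, and mark the corners of the result. This gives at most $64B+2B$ points per pair.

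The total is at most $236B$. Doing this for all four reflections of $(F,G)$ marks at most $944B$ points. Hence one of the intervals $I=(400j,400j+400)$, $0\le j<1000B$, has no marked point in $I\cup(-I)$. Call an integer $k$ *interior* if $[k-10,k+10]\subset I$. Interior integers are less than $K$.

**(II) The leading terms agree.** The function $\log\rho_0$ is even and convex. So $\rho_0(t)=\gamma e^{ut}$ on $I$ for some positive $u\in U$, where $\gamma$ is the largest size among $F[\pm u]$ and $G[\pm u]$.

For interior $k$, the peaks of $M=\rho_0^k$ are $\pm ku$, and $V\ge M(0)\ge\delta^k$. By (2) and (4),

$$
F[u]^k+F[-u]^k-G[u]^k-G[-u]^k=o(\gamma^k).
$$

Divide the four coefficients by one of size $\gamma$ and pass to the residue field. Vandermonde's determinant, applied to four consecutive $k$, shows that the nonzero residues from $F$ and from $G$ agree as multisets. After reflecting $F$ or $G$ if necessary, there is thus a coefficient $c\ne0$ with

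$$
F\approx c\chi^u\quad\text{and}\quad G\approx c\chi^u\quad\text{on }I. \tag{5}
$$

**(III) Cancellation forces a mirror symmetry.** Since there are no corners, we can write $D\approx\beta\chi^\xi$ on $I$ and $D\approx\beta'\chi^{\xi'}$ on $-I$. On $-I$ we also have $F=a\chi^{-v}+o(\rho)$ and $G=a'\chi^{-v}+o(\rho)$, where $-v\in U$ is the slope of $\rho$ there.

For interior $k$, apply (2) with $M(t)=\|D\|_t\,\rho(t)^{k-1}$. Again $V\ge\delta^k$. Every peak has absolute value in $[k-3,k+1]$, so the only possible peaks are

$$
t_+=(k-1)u+\xi\ \text{ in }I,\qquad t_-=-(k-1)v+\xi'\ \text{ in }-I .
$$

Let $V_k^\pm=M(t_\pm)e^{-t_\pm^2/2}$. The contribution of $t_+$ is $k\beta c^{k-1}q(t_+)+o(V_k^+)$, which has size exactly $V_k^+$. By (4), $t_+$ cannot be the only peak. Hence $v>0$, and $t_-$ is a peak for every interior $k$.

The contribution of $t_-$ is $\beta'h_{k-1}(a,a')q(t_-)+o(V_k^-)$. It has size exactly $V_k^-$ for at least one of any two consecutive $k$. This follows from $h_k(a,a')=a^k+a'h_{k-1}(a,a')$ and the same identity with $a,a'$ exchanged. For those $k$, (4) forces $V_k^+=V_k^-$. Both $\log V_k^\pm$ are quadratic polynomials in $k$, so they coincide identically. In particular $v=u$.

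Define

$$
\mu=\xi+\xi',\qquad b=\frac{\beta'q(\xi')}{\beta q(\xi)},\qquad(\alpha,\alpha')=\frac{(a,a')}{c\,r(u,\mu)} .
$$

The identity $V_k^+=V_k^-$ gives $|b|_*=\max\{|\alpha|_*,|\alpha'|_*\}=1$. Dividing (2) by $\beta c^{k-1}q(t_+)$ and using (4), we obtain

$$
k+\bar b\,h_{k-1}(\bar\alpha,\bar\alpha')=0
$$

for all interior $k$, where bars denote residues. The sequence $k$ therefore satisfies the recurrence with characteristic polynomial $(y-\bar\alpha)(y-\bar\alpha')$. Two consecutive instances give $\bar\alpha+\bar\alpha'=2$ and $\bar\alpha\bar\alpha'=1$, so $\bar\alpha=\bar\alpha'=1$.

From now on we use the mirror for this $\mu$, which satisfies $|\mu|<2.01$. Let $I'$ be $I$ shortened by $3$ at each end. For $t\in I'$ we have $\mu-t\in-I$, so $\tilde F\approx\alpha c\chi^u$ and $\tilde G\approx\alpha'c\chi^u$. Together with (5), this gives

$$
F,\ G,\ \tilde F,\ \tilde G\ \approx\ c\chi^u\quad\text{on }I'. \tag{6}
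$$

**(IV) Factoring out the symmetry.** Let $Q_k=F^k-G^k+T(\tilde F^k-\tilde G^k)$. Then $\mathcal LQ_k=2\Delta_k$ and $T\tilde Q_k=Q_k$. Newton interpolation of $y^k$ at the nodes $F,G,\tilde F,\tilde G$ gives the exact identity

$$
Q_k=A_1h_{k-1}(F,G)+A_2h_{k-2}(F,G,\tilde F)+A_3h_{k-3}(F,G,\tilde F,\tilde G), \tag{7}
$$

where $h_j=0$ for $j<0$ and

$$
A_1=D+T\tilde D,\qquad A_2=T\tilde DS_1,\qquad A_3=T\tilde DS_2S_3,
$$

$$
S_1=\tilde F+\tilde G-F-G,\qquad S_2=\tilde G-F,\qquad S_3=\tilde G-G.
$$

Thus $\|Q_k\|_t\le M(t)$ for the envelope $M(t)=\max_{1\le j\le3}\|A_j\|_t\,\rho_\mu(t)^{k-j}$.

The cases $k=1,2,3$ of (7) form a triangular system with unit diagonal. Hence also $M(t)=\max_{1\le j\le3}\|Q_j\|_t\,\rho_\mu(t)^{k-j}$. By (3), the function $M(t)e^{-t^2/2}$ is invariant under $t\mapsto\mu-t$.

We claim that its maximum satisfies

$$
V\ge(e^{-3}\delta)^k. \tag{8}
$$

Take all norms at $t=\mu/2$, where $\|T\|=1$ and the mirror is an isometry. Put $\delta'=e^{-2}\delta$, so that $\rho_\mu\ge\|D\|\ge\delta'$. We have the identities

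$$
2TS_3=(1+T)D-A_1+TS_1,\qquad2TS_2=(1-T)D-A_1+TS_1 .
$$

Here $\|1+T\|=1$, and $\|1-T\|=1$ if $\mu\ne0$. Suppose that $\|A_1\|<\delta'$ and $\|S_1\|<\delta'$. The first identity gives $\|S_3\|\ge\delta'$. The second gives $\|S_2\|\ge\delta'$ when $\mu\ne0$. When $\mu=0$, this bound holds because $S_2=G^--F$.

So in every case $\|A_j\|\ge\delta'^{\,j}$ for some $j$. Therefore $V\ge e^{-\mu^2/8}\delta'^{\,k}$, which proves (8).

**(V) No further cancellation is possible.** We first count the pieces of each $\|A_j\|_t$ on $I'$.

If $\mu=0$, then $A_1=D+D^-$ has no corner there. If $\mu\ne0$, linear independence of the $u_b$ shows that $D$ and $T\tilde D$ share only the exponents $\xi,\xi'$. Let $D^\circ$ be $D$ without these terms. Then $\|A_1\|_t$ is the maximum of at most two single pieces, $\|D^\circ\|_t$ and $\|T\|_t\|D^\circ\|_{\mu-t}$. By (b), it has at most four pieces on $I'$.

Each $S_j$ has the form $\tilde P'-P$ for a pair in (c). At an exponent whose color is not $\mu$, the size of its coefficient is the larger of the two contributing sizes. Thus $\|S_j\|_t$ is the maximum of three envelopes: that of its part of color $\mu$, that of the rest of $P$ at $t$, and that of the rest of $P'$ at $\mu-t$. None has a corner in $I'$. Since $T\tilde D$ has no corner there either, $A_2$ and $A_3$ have at most three and nine pieces.

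It follows that $\psi(t)=\max_j\|A_j(c\chi^u)^{-j}\|_t$ has at most $16$ pieces on $I'$. As $I'$ has length $394$, it contains an open interval $I''$ of length $24$ on which $\psi$ has no corner. Let $\zeta$ be the slope of $\psi$ there. Let $a_j$ be the coefficient of $\chi^\zeta$ in $A_j(c\chi^u)^{-j}$. By (6) and (7),

$$
Q_k=c^k\chi^{ku+\zeta}\sum_{j=1}^3\binom kja_j+o(M)\quad\text{on }I''.
$$

Three consecutive integers $k>13$ satisfy $[k-10,k+10]\subset I''$. Divide the sum by an $a_j$ of largest size. It reduces to a nonzero polynomial in $k$ of degree at most three that vanishes at zero. So for one of these three $k$, the sum has size $\max_j|a_j|_*$.

Fix this $k$. The exponents of $A_j$ are sums of at most $j+2$ elements of $U$, so every peak of $M$ has absolute value in $[k-9,k+4]$. The only positive peak is therefore $ku+\zeta$, and by symmetry the only negative peak is $\mu-ku-\zeta$. Each contributes a term of size $V$ to (2). The two terms are equal because $T\tilde Q_k=Q_k$. Since $|2|_*=1$, we get $|\Delta_k|_*=V$. By (8), this contradicts (4). ∎

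### C.3 Proof of Part (i)

First let $d_x=1$, and enclose the bounded set in a closed ball. If the inequality fails, the semialgebraic set

$$
\Big\{(\vartheta,\vartheta',\eta):\ \vartheta,\vartheta'\text{ in the ball},\ \ \sum_{k\le K}\Delta_k^2<\eta\,\operatorname{dist}(\vartheta,\vartheta')^{2K}\Big\}
$$

has a limit point with $\eta=0$. The curve selection lemma states that every point in the closure of a semialgebraic set is the initial point of a real analytic arc that lies in the set at positive times (Bochnak et al., 1998, Proposition 8.1.13). Take such an arc, with parameter $y$.

Let $p$ be the larger of the vanishing orders of $\vartheta-\vartheta'$ and $\vartheta^--\vartheta'$ at $y=0$. It is finite, and the distance has order $y^p$. Every $\Delta_k$ with $k\le K$ therefore vanishes to order greater than $Kp$. Truncating the Taylor series of the arc after degree $Kp$ preserves these statements.

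Now substitute nonzero complex numbers $y$ with $|y|_*\to0$ into the truncated arc. The quantity $\delta$ in Lemma 7 has order $|y|_*^p$, while $|\Delta_k|_*=O(|y|_*^{Kp+1})$ for all $k\le K$. This contradicts Lemma 7.

For general $d_x$, let $v_1,v_2$ be top right singular unit vectors of $\vartheta-\vartheta'$ and $\vartheta^--\vartheta'$, with signs chosen so that $v_1^\top v_2\ge0$. Put $v=(v_1+v_2)/2$. Then $\operatorname{dist}(\vartheta v,\vartheta'v)\ge\operatorname{dist}(\vartheta,\vartheta')/(2\sqrt{d_x})$. The moments of $(\vartheta v)^\top\phi$ are bounded linear combinations of the joint moments, so the scalar case applies. ∎

### C.4 Proof of Part (ii)

Let $\mathrm{He}_\alpha$ be the product of probabilists' Hermite polynomials with multi-index $\alpha$. In source $s$, the sample mean of $\sigma_x^{|\alpha|}\mathrm{He}_\alpha(X/\sigma_x)$ is unbiased for $E[f_x^s(Z)^\alpha]$. Its variance is at most $C/n_s$, uniformly over the parameters. So the largest error $\eta_s$ over $|\alpha|\le K$ satisfies $E\eta_s\le Cn_s^{-1/2}$.

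Choose $\hat\vartheta^s$ in the ball of radius $mR$ to minimize the largest discrepancy from these estimates. Its moments are within $2\eta_s$ of the true ones. Part (i) and Jensen's inequality give $E\operatorname{dist}(\hat\vartheta^s,\vartheta_x^s)\le Cn_s^{-1/(2K)}$. Summing over the sources proves the claim. ∎

## D Proofs of Theorem 3 and Proposition 4

Fix the source and omit its index. Let $\pi=\varphi(\vartheta_w^\top\phi(Z))$, $\mathcal L_\pi H=E[\pi H]$ and $p(\nu)=\mathcal L_\pi\chi^\nu$. The map $\theta_w\mapsto\vartheta_w$ is linear and onto, so it suffices to treat almost every $\vartheta_w$.

### D.1 Independence of the weighted Fourier coefficients

**Lemma 8.** *Assume (G). For almost every $\vartheta_w$, the numbers $p(\nu)$, $\nu\in\Gamma$, are algebraically independent over $\mathbb Q(g)$.*

*Proof.* Each $p(\nu)$ is holomorphic in $\vartheta_w$ on the tube $\|\operatorname{Im}\vartheta_w\|<3$. Since $\mathbb Q(g)$ is countable, it suffices to exclude a polynomial relation that holds identically.

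Put $u=u_1$ and restrict to $\vartheta_w^\top\phi=y\chi^u$ with small complex $y$. Then $p(\nu)$ becomes

$$
\Psi_\nu(y)=\sum_{j\ge0}\varphi_j\,q(\nu+ju)\,y^j,
$$

where $\varphi_j\in\mathbb Q$ are the Taylor coefficients of $\varphi$. Suppose that $P(\Psi_{\nu_1},\dots,\Psi_{\nu_N})=0$, with distinct $\nu_i$ and with $P\ne0$ of least degree. Write $(\partial_iP)(\Psi)=\sum_l\beta_{il}y^l$. By minimality, some $\beta_{il}$ is nonzero. The ultrametric inequality gives $|\beta_{il}|_*\le\exp(u^2l^2/2+C(l+1))$.

Following the method of Bender (1975) for rapidly growing series, we split the coefficient of $y^j$ in $P(\Psi)$ according to whether one factor has degree above $j/2$. This gives

$$
0=\sum_i\sum_{l<j/2}\beta_{il}\,\varphi_{j-l}\,q(\nu_i-lu+ju)+E_j,\qquad|E_j|_*\le e^{u^2j^2/4+O(j)} .
$$

Let $\zeta=\max\{\nu_i-lu:\beta_{il}\ne0\}$. The pairs attaining $\zeta$ have distinct $l$. For large $j$ their terms sum to $b_jq(\zeta+ju)$, where $b_j$ is the $j$th Taylor coefficient of $\varphi$ times a fixed nonzero polynomial.

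Since $\varphi$ is not a rational function, $b_j\ne0$ infinitely often. The $b_j$ lie in a finite dimensional $\mathbb Q$-vector space. Nonzero elements of different sizes are linearly independent over $\mathbb Q$, so the $b_j$ take only finitely many sizes. Hence these terms have total size at least $c\exp(u^2j^2/2+ju\zeta)$ for infinitely many $j$.

Every other term is eventually smaller. For $l_0<l<j/2$, its size is at most $\exp(u^2j^2/2-u^2l_0j/2+C'j)$, with $C'$ independent of $l_0$. This suffices once $l_0$ is large. The finitely many remaining nonzero terms with $l\le l_0$ have $\nu_i-lu<\zeta$. So the sum cannot vanish, a contradiction. ∎

We now assume that the conclusion of Lemma 8 holds for both $\vartheta_w$ and $-\vartheta_w$. The latter corresponds to the weight $1-\pi$.

### D.2 Proof of the upper bound

We claim the following for $F,G,D\in\mathcal F$ with $(F,G)\ne0$, $D\ne0$ and $F-G\in\mathbb CD$:

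$$
\mathcal L_\pi\big(D\,h_{k-1}(F,G)\big)\ne0\quad\text{for some }1\le k\le4B. \tag{9}
$$

Suppose not. Scale $(F,G)$ so that one coefficient equals one. If $F\ne G$, take $D=F-G$. Otherwise scale $D$ so that one of its coefficients equals one. The field $\mathbb F$ generated by all these coefficients has transcendence degree $d\le4B-1$ over $\mathbb Q$.

The numbers $p(\nu)$ satisfy at most $d$ independent linear relations over $\mathbb F$. Indeed, $j$ such relations among $N$ of them bound their transcendence degree by $d+N-j$, and this degree is $N$.

Take $\nu\in U$ with $(F[\nu],G[\nu])\ne0$. The monomial $\chi^{(k-1)\nu}$ has coefficient $h_{k-1}(F[\nu],G[\nu])$ in $h_{k-1}(F,G)$, and it does not occur for smaller $k$. Multiplication by $D$ is injective. So the values of $k$ for which this coefficient is nonzero give independent relations.

The coefficient vanishes only when $G[\nu]/F[\nu]$ is a $k$th root of unity different from one. If some such $\nu$ does not give a nontrivial root of unity, we obtain $4B>d$ relations. Otherwise every nonzero coefficient of $G$ is a root of unity times the corresponding coefficient of $F$, and $F\ne G$. Then $d\le2B-1$, while at least $2B$ values of $k$ give independent relations. Both cases are impossible, which proves (9).

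Now restrict (9) to real parameters for which $(F,G)$ and $D$ have Euclidean norm one. This set is compact, so the largest modulus of the $4B$ quantities is bounded below. By homogeneity, on every bounded set,

$$
\|\vartheta-\vartheta'\|^{4B}\le C\max_{k\le4B}\big|E[\pi(\vartheta^\top\phi)^k]-E[\pi(\vartheta'^\top\phi)^k]\big| .
$$

The sample mean of $W\sigma_y^k\mathrm{He}_k(Y/\sigma_y)$ is unbiased for $E[\pi f_{y1}^k]$. The estimator of Section C.4 therefore recovers $\vartheta_{y1}$ with expected error $Cn_s^{-1/(8B)}$. Using $1-W$ gives the same bound for $\vartheta_{y0}$. Finally, $\tau=(\vartheta_{y1}-\vartheta_{y0})^\top E\phi(Z)$ and $\|E\phi(Z)\|\le1$. ∎

### D.3 Proof of the lower bound

For $f=\vartheta^\top\phi$, consider the polynomial map

$$
\vartheta\mapsto\big(Ef,\ E[\pi f],\dots,E[\pi f^{2B-1}]\big)
$$

from $\mathbb R^{2B}$ to itself. Evaluate its Jacobian at the complex point $f=\chi^{u_1}$, in the basis $(\chi^\nu)_{\nu\in U}$. Row $0$ is $(q(\nu))_\nu$, and row $j\ge1$ is $\big(j\,p(\nu+(j-1)u_1)\big)_\nu$.

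By Lemma 8, we may treat the $p(\cdot)$ as indeterminates. Each one in a column $\nu\ne\pm u_1$ occurs only once in the matrix. Match these columns with rows $2,\dots,2B-1$. The coefficient of the resulting monomial in the determinant is a nonzero multiple of $q(u_1)(p(-u_1)-p(u_1))$, which is nonzero.

The determinant is thus a nonzero polynomial in $\vartheta$, so it is nonzero at some real point. By the inverse function theorem, there are real $f,f'$ with $Ef\ne Ef'$ and $E[\pi f^j]=E[\pi f'^j]$ for all $j<2B$.

Let the treated outcome function of source $s$ be $\varepsilon f$ or $\varepsilon f'$. Set all other effective proxy and outcome parameters to zero, in every source. Since $\Lambda$ is invertible, both hypotheses are admissible for small $\varepsilon$. They differ only in the law of $Y$ given $W=1$ in source $s$.

Lemma 5 bounds the total KL divergence by $Cn_s\varepsilon^{4B}$, while the two ATEs differ by $\varepsilon|Ef-Ef'|$. Take $\varepsilon=c\,n_s^{-1/(4B)}$ with $c$ small and apply Le Cam's bound. ∎

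### D.4 Proof of Proposition 4

Consider the map that sends $\vartheta_{y1}$ to $Ef_{y1}$ and to all $E[\pi f_x^\alpha f_{y1}^j]$ with $j\ge1$ and $|\alpha|+j\le L$. It has $1+\binom{d_x+L}{d_x+1}\le2(B-d_x-1)$ coordinates.

Evaluate its Jacobian at $(f_x,f_{y1})=(\chi^{u_1},\dots,\chi^{u_{d_x+1}})$, and keep the columns $\nu=\pm u_b$ with $b>d_x+1$. The first row has the nonzero entries $q(\nu)$. All other entries are nonzero integer multiples of distinct indeterminates $p(\cdot)$. So the Jacobian has full row rank at this point, and hence at almost every real $(\vartheta_x,\vartheta_{y1})$.

At such a parameter, an arbitrarily small change of $\vartheta_{y1}$ can alter $Ef_{y1}$ and fix the other coordinates. Given $W=1$, the moments of $(f_x(Z),f_{y1}(Z))$ then agree through order $L$. The law of $W$ and the law of the record given $W=0$ are unchanged. Lemma 5 gives the bound $O(\sigma^{-2L-2})$. ∎
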